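# Wide-Blanket Message Passing SVGD Is Nearly Bayes-Optimal for Well-Specified Denoising on the Square Grid, without Mixing Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Message passing Stein variational gradient descent (MP-SVGD) splits a high-dimensional inference problem into local ones. It enforces only conditional consistency, and a conditionally consistent approximation can lie in the wrong phase of a strongly coupled target. We prove that this obstruction disappears for typical data in well-specified image denoising.

Consider any Markov random field prior on the square grid with pixels in $[0,1]$ and smooth finite-range potentials of bounded but arbitrary strength. Each pixel is observed through regular, identifiable noise. We show that the posterior in a large box forgets all boundary conditions, on average over its pixels, even if they are chosen after seeing the data. Consequently, every approximation that is conditionally consistent on wide enough blankets has accurate local marginals on average.

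With such blankets, a fixed-bandwidth kernel adapted to $[0,1]$ and node-wise step sizes, discrete-time MP-SVGD averaged over sweeps comes within any $\varepsilon$ of the Bayes mean squared error. The blanket radius, the number of particles and the number of sweeps do not depend on the image size, although our constants are not explicit. On higher-dimensional grids the results hold for Gaussian noise, on average over the noise level.

## 1 Introduction

Stein variational gradient descent (SVGD) (Liu & Wang, 2016) approximates a distribution by deterministically moving particles, which a kernel keeps apart. Zhuo et al. (2018) showed that this repulsion fades as the dimension grows. Their remedy, MP-SVGD, gives each node of a graphical model its own kernel on the Markov blanket. Wang et al. (2018) found a similar method independently. In the denoising experiments of Zhuo et al., fifty particles handled images with tens of thousands of pixels under a prior that is far from log-concave.

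The theory behind the method does not explain this. Its stationarity condition says that the approximation has the correct conditional law at each node given the blanket. For a strongly coupled target, that condition does not determine the marginals. Well inside a large grid, the two phases of a cold Ising model have the same local conditionals and opposite means. Thus the basic question is whether local inference finds the posterior when the model does not mix.

We show that it does in image denoising, provided the data come from the model. We assume bounded pixels, smooth finite-range potentials, and pixelwise noise that is regular and identifiable. The interaction may have any fixed strength and need not be translation invariant. Errors are averaged over positions in the image.

* On a grid of any dimension, the influence of the *worst* boundary condition on the posterior is controlled by the influence of a *typical* one at a smaller scale (Theorem 1).
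* In the plane, the expected worst-case influence tends to zero (Theorem 3). For finite alphabets, identifiability is also necessary for this to hold for all priors (Proposition 4).
* In the plane, for typical data, a small wide-blanket Stein discrepancy or a small KL divergence per pixel therefore certifies the local marginals of any approximation (Theorem 5).
* MP-SVGD with wide blankets reaches such a discrepancy, on average over sweeps, with a number of particles and sweeps independent of the dimension (Theorem 6). Gibbs sampling from any starting state has a similar guarantee (Corollary 7).

**Related work** Banerjee et al. (2024) bounded the kernel Stein discrepancy of finite-particle SVGD by following the joint entropy of all particles. Their bounds grow polynomially with the dimension, and we adapt their computation to single-node updates. Cui et al. (2024) obtained dimension-free bounds on marginals under a locality condition, which they verify for strongly log-concave and diagonally dominant targets. Hu et al. (2025) derived local denoisers from an assumed decay of conditional mutual information. We assume no such property.

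El Alaoui & Montanari (2019) proved that local estimation is nearly optimal on amenable graphs when a fraction of the labels is revealed, for almost every value of that fraction. Our treatment of typical boundaries in higher dimensions follows their information argument. Their estimator is the exact posterior given nearby observations. An iterative method instead creates its own data-dependent boundary conditions, which is why we need Theorem 1.

The idea that entropy dissipation gives local equilibrium without mixing goes back to Holley (1971), and Liu et al. (2024) applied it to inference. Estimating statistics of a signal by inverting the noise is the empirical Bayes idea of Robbins (1951) and Weissman et al. (2005).

Finally, a denoising posterior is a spin system in a random field. For independent fields in the plane, Aizenman & Wehr (1990) showed that boundary conditions cannot change the *spatial average* of the observable coupled to the field. Our planar estimate uses their comparison of boundary and fluctuation scales, and a selection of scales as in Chatterjee (2018). Dario et al. (2021) quantified the Aizenman–Wehr theorem. They conjectured that boundary conditions cannot even change the *individual* values at a positive fraction of sites (their Conjecture 2.1). Theorem 3 is the counterpart of that statement, in expectation, for fields generated by the model itself. It does not settle their conjecture for independent fields.

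## 2 Preliminaries

Let $V=\{1,\dots,n\}^\nu$ and $D=|V|$. Pixels take values in a closed set $\mathcal X\subset[0,1]$ carrying a probability measure $\lambda$. The prior is
$$p(dx)\propto\prod_{F}\psi_F(x_F)\prod_{d\in V}\lambda(dx_d).$$

**(P)** Each factor $F\subset V$ has $\ell^\infty$-diameter at most $R$, where $R\ge1$. Also $\log\psi_F\in C^2([0,1]^F)$ and $\sum_{F\ni d}\|\log\psi_F\|_{C^2}\le\beta$ for every $d$.

The $C^2$ norm is the largest supremum norm of a partial derivative of order at most two. The number $\beta$ is arbitrary. The Fields-of-Experts prior used by Zhuo et al. (2018) satisfies (P) once it is restricted to the intensity range.

Given the image $X$, the observations $Y_d$ are independent, with densities $K(\cdot|X_d)$ relative to a $\sigma$-finite measure $dy$. Write $\pi K=\int K(\cdot|x)\pi(dx)$.

**(N1) Regularity.** $K>0$, the map $x\mapsto\log K(y|x)$ is $C^2$ on $[0,1]$, and $\int c(y)\bar K(y)\,dy<\infty$, where
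$$\bar K(y)=\max_xK(y|x),\qquad c(y)=1+\max_x\big(|\partial_x\log K(y|x)|+|\partial_x^2\log K(y|x)|\big).$$

**(N2) Identifiability.** The map $\pi\mapsto\pi K$ is injective on probability measures on $\mathcal X$.

Every additive noise satisfies (N2), because its characteristic function is nonzero near the origin while that of $\pi$ is entire. Both conditions hold for additive Gaussian, logistic and Student noise of any scale. They also hold for Poisson counts with mean $a_0+a_1x$, where $a_0,a_1>0$.

We work in two settings, both under (P).

* **Setting I.** $\nu=2$, and the noise is any fixed $K$ satisfying (N1) and (N2).
* **Setting II.** $\nu$ is arbitrary, and the noise is Gaussian with known standard deviation $\sigma$. Expectations also average $\sigma$ uniformly over an interval $[\sigma_0,\sigma_1]$ with $0<\sigma_0<\sigma_1$.

The posterior is $\mu=\mu(\cdot|y)$. For $B\subset V$, let $B^+$ be the set of pixels within distance $R$ of $B$, let $\partial B=B^+\setminus B$, and let $\neg B=V\setminus B$. The conditional laws of $x_B$ given $x_{\neg B}=z$ under the prior and the posterior are $p_B^z$ and $\mu_B^z$. They depend on $z$ only through $z_{\partial B}$. A law $P$ of $X$ is *Gibbs in $B$* if its conditional laws on $B$ are the $p_B^z$. It is then Gibbs in every subset of $B$. Examples are the prior itself and the prior with any fixed boundary condition outside $B$.

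Fix an integer $w\ge1$ and call a cube of side $w$ a *window*. We compare distributions on a cube $B$ through their window marginals:
$$\operatorname{dist}_B(q,q')=\frac1{|B|}\sum_{\text{windows }\Lambda\subset B}\mathsf W_1(q_\Lambda,q'_\Lambda).$$
Here $\mathsf W_1$ is the Wasserstein distance for the supremum norm. This pseudometric is jointly convex and is at most $\mathsf W_1(q_B,q_B')\le\mathrm{TV}(q_B,q_B')\le1$.

All constants may depend on $\nu,R,\beta,w,\mathcal X$, the noise, and the kernel bandwidth $h$ introduced below. They never depend on $n$ or on the particular prior.

## 3 Towards Understanding the Influence of Boundary Conditions

If an approximation has the correct conditionals on a cube $B$, its marginal there is a mixture of the laws $\mu_B^z$. The mixing weights are unknown and may depend on the data in any way. The relevant quantity is therefore the *worst-case influence*
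$$\Omega(B,y)=\sup_{z,z'}\operatorname{dist}_B\big(\mu_B^z(\cdot|y),\mu_B^{z'}(\cdot|y)\big).$$
Information inequalities give access only to the *typical influence*, which is the effect of revealing the true boundary:
$$\tau_P(B)=\mathbb E\operatorname{dist}_B\big(\mu_B^{X}(\cdot|Y),\,P(X_B\in\cdot\,|Y_B)\big),\qquad X\sim P.$$

Our first result connects the two. An *$\ell$-packing* of a cube $Q$ of side $L\ge\ell+2R$ consists of $J=\lfloor L/(\ell+2R)\rfloor^\nu$ cubes $B_1,\dots,B_J$ of side $\ell$ whose $R$-neighborhoods in $\mathbb Z^\nu$ are disjoint and contained in $Q$.

**Theorem 1.** *Assume (P), (N1) and (N2), in any dimension $\nu$. For every $\ell$ and $\varepsilon>0$ there is $L_0$ with the following property. If $Q\subset V$ is a cube of side $L\ge L_0$ with $\ell$-packing $(B_i)$, and $P$ is Gibbs in $Q$, then*
$$\mathbb E\,\Omega(Q,Y)\le\frac2J\sum_{i=1}^J\tau_P(B_i)+\frac{\nu(2R+w)}{\ell}+\varepsilon .$$
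*For Gaussian noise, one $L_0$ works for all $\sigma\in[\sigma_0,\sigma_1]$.*

All proofs are in the appendix. The idea here is that a boundary condition changes probabilities by at most a factor $e^{O(L^{\nu-1})}$, so it cannot create an event of probability $e^{-\Theta(L^\nu)}$. The prior need not assign so small a probability to a wrong phase. The posterior does, because an average of local functions of the image can be read off the observations with exponentially small error probability, whatever the image is. We apply this to the local function that measures the influence of the boundary of $B_i$.

It remains to bound the typical influence.

**Proposition 2.** *In Settings I and II, for every $\varepsilon>0$ there are arbitrarily large $\ell$ such that $\tau_P(B)\le\varepsilon$ for every prior, every cube $B$ of side $\ell$, and every $P$ that is Gibbs in $B$.*

Inserting Proposition 2 into Theorem 1 gives the main structural result.

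**Theorem 3.** *In Settings I and II there is a sequence $\omega_L\to0$ such that*
$$\mathbb E\,\Omega(Q,Y)\le\omega_L$$
*for every prior satisfying (P), every cube $Q\subset V$ of side $L$, and every law of $X$ that is Gibbs in $Q$.*

The supremum over boundary conditions is inside the expectation. No such bound holds for every $y$. For a cold Ising prior on $\{0,1\}$ with Gaussian noise, the observation $y\equiv1/2$ makes the posterior equal to the prior. Identifiability cannot be dropped either.

**Proposition 4.** *Let $\nu=2$ and $w=1$, let $\mathcal X$ be finite, and let $K$ satisfy (N1) but not (N2). There is a nearest-neighbor prior satisfying (P), with $\beta$ independent of $n$, for which $\Omega(Q,y)$ is bounded below by a positive constant for all $y$ and all cubes $Q$ not touching the border of $V$.*

## 4 Message Passing SVGD with Wide Blankets

From now on $\mathcal X=[0,1]$ and $\lambda$ is Lebesgue measure.

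### 4.1 Local Kernels

For $r\ge R$, let $S_d$ be the set of pixels within $\ell^\infty$-distance $r$ of $d$. Then $\Gamma_d=S_d\setminus\{d\}$ is a Markov blanket of $d$, in general not the minimal one. Fix $h>0$ and set
$$k_d(x,x')=b(x_d)\,b(x_d')\exp\Big(-\frac{\|x_{S_d}-x'_{S_d}\|_2^2}{2h}\Big),\qquad b(u)=u(1-u).$$
This is the single RBF kernel of Zhuo et al. (2018), multiplied by a factor that makes Stein's identity valid on $[0,1]$.

Let $s_d=\partial_d\log\mu(\cdot|y)$ and $\mathcal A_df=s_df+\partial_df$. A prime on an operator means that it acts on $x'$. The update direction and the local Stein discrepancy of $q$ are
$$\phi_d(x)=\int\mathcal A_d'k_d(x,x')\,q(dx'),\qquad
\mathbb S_d^2(q)=\iint\mathcal A_d\mathcal A_d'k_d\,dq\,dq .$$
The latter is the squared norm of $\phi_d$ in the reproducing kernel Hilbert space of $k_d$. By integration by parts, it vanishes if $q$ is *conditionally consistent* at $d$, that is, if $q(x_d|x_{\Gamma_d})=\mu(x_d|x_{\Gamma_d})$. With $c_d=c(y_d)$, put
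$$\mathbb S^2(q,y)=\frac1D\sum_{d\in V}\frac{\mathbb S_d^2(q)}{c_d}.$$

### 4.2 Conditional Consistency Controls the Marginals

**Theorem 5.** *In Settings I and II, for every $\varepsilon>0$ there is $r_0$, and for every $r\ge r_0$ there is $H$, such that the following holds. For every $n$ and every prior there is a function $Z(y)\ge0$ with $\mathbb EZ(Y)\le\varepsilon$ such that, for all $y$ and all probability measures $q$ on $[0,1]^V$,*
$$\operatorname{dist}_V\big(q,\mu(\cdot|y)\big)\le Z(y)+H\min\Big\{\mathbb S^2(q,y),\ \frac{\mathrm{KL}(q\,\|\,\mu(\cdot|y))}{D}\Big\}.\tag{1}$$
*In Setting II, $Z$ also depends on $\sigma$. In Setting I, if $\rho$ is the law of $Y$ under the model and $\rho^*$ is any other law, then*
$$\mathbb E_{\rho^*}Z\le\varepsilon+H\sqrt{\mathrm{KL}(\rho^*\|\rho)/D}.\tag{2}$$

The function $Z$ does not depend on $q$. So for typical data, all conditionally consistent distributions are accurate at once. By (2), the conclusion in the plane survives a misspecification that is small per pixel.

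### 4.3 The Algorithm and Its Guarantee

> **Algorithm 1 (MP-SVGD with radius $r$).** Draw $M$ independent uniform particles $x^{(1)},\dots,x^{(M)}$ in $(0,1)^V$. In each sweep, visit the nodes in a fixed order. At node $d$, update simultaneously for all $i$
> $$x_d^{(i)}\leftarrow x_d^{(i)}+\frac{\eta}{c_d}\,\phi_d(x^{(i)}),$$
> where $\phi_d$ is computed from the current empirical distribution.

Let $\hat q_t$ be the empirical distribution after $t$ sweeps.

**Theorem 6.** *In Settings I and II, for every $\varepsilon>0$ and every $r\ge r_0(\varepsilon)$ there are $C$ and $\eta_0>0$ such that, for every $n$, every prior, all $M,T\ge1$ and all $0<\eta\le\eta_0$,*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\operatorname{dist}_V\big(\hat q_t,\mu(\cdot|Y)\big)\le\varepsilon+C\Big(\frac1M+\eta+\frac1{\eta T}\Big).\tag{3}$$
*Take $w=1$, and let $\hat x$ be the average of the particles over these $T$ configurations. Then*
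$$\frac{\mathbb E\|\hat x-X\|_2^2}{D}\le\frac{\mathbb E\|\mathbb E[X|Y]-X\|_2^2}{D}+\varepsilon+C\Big(\frac1M+\eta+\frac1{\eta T}\Big).\tag{4}$$

At any fixed accuracy, therefore, the number of particles is independent of $D$ and the total work is linear in $D$. The argument also applies to the single-site Gibbs sampler of Geman & Geman (1984).

**Corollary 7.** *In Settings I and II, let $q_t$ be the law, given $Y$, of the systematic-scan Gibbs sampler after $t$ sweeps. The initial state may be any function of $Y$. For every $\varepsilon>0$ there is $C$ such that, for every $n$, every prior and every $T\ge1$,*
$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{dist}_V\big(q_t,\mu(\cdot|Y)\big)\le\varepsilon+\frac CT.$$

## 5 Conclusions and Future Work

For well-specified denoising on the square grid under (P), (N1) and (N2), conditional consistency on wide blankets determines the local marginals on average, at every interaction strength. This gives a dimension-free guarantee for MP-SVGD on targets for which no mixing condition is available.

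The result is qualitative in $\varepsilon$. The constants come from compactness and may be very large, so they do not predict that fifty particles suffice. We do not treat the minimal blanket, the median bandwidth heuristic, unbounded pixels or the last iterate. For $\nu\ge3$, the algorithmic guarantees are only averages over Gaussian noise levels. Effective bounds on the radius, and observation models such as blurring, are natural next problems.

---

# Appendix

## A Detailed Proofs for Section 3

### A.1 Elementary Facts

**Boundary cost.** Let $B$ be a cube of side $\ell$. A factor that meets both $B$ and $\neg B$ contains one of the at most $2\nu R\ell^{\nu-1}$ pixels of $B$ within distance $R$ of $\neg B$. Each factor has at most $(R+1)^\nu$ variables. Normalization at most doubles a difference of log-densities. Hence, with $\kappa=4\nu R(R+1)^\nu\beta$,
$$\Big|\log\frac{dp_B^z}{dp_B^{z'}}\Big|,\ \Big|\log\frac{d\mu_B^z}{d\mu_B^{z'}}\Big|\le\kappa\ell^{\nu-1}\|z_{\partial B}-z'_{\partial B}\|_\infty\le\kappa\ell^{\nu-1}.\tag{5}$$

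**Packing.** For $\ell\ge w$, the cubes of an $\ell$-packing of $Q$ contain $J(\ell-w+1)^\nu$ windows, and
$$\frac{J(\ell-w+1)^\nu}{L^\nu}\ge\Big(1-\frac{\ell+2R}L\Big)^\nu\Big(\frac{\ell-w+1}{\ell+2R}\Big)^\nu .$$
Each remaining window contributes at most $1$. Therefore
$$\operatorname{dist}_Q\le\frac1J\sum_i\operatorname{dist}_{B_i}+e(\ell,L),\qquad e(\ell,L)=\frac{\nu(2R+w)}\ell+\frac{\nu(\ell+2R)}L.\tag{6}$$
For $\ell<w$ this is trivial.

No factor meets two cubes of a packing. So under any law that is Gibbs in $Q$, the $X_{B_i}$ are independent given the pixels outside $\bigcup_iB_i$. The same holds under the posterior.

**Compactness.** Let $f,g\ge0$ be continuous on a compact space, with $f=0$ wherever $g=0$. Then for every $\varepsilon>0$ there is $H$ with
$$f\le\varepsilon+Hg,\tag{7}$$
because $g$ is bounded away from zero on $\{f\ge\varepsilon\}$.

**Lemma 8.** *Assume (N1) and (N2), and let $S$ be a finite set. The functions $z\mapsto\mathbb E[\Psi(Y_S)|X_S=z]$, with $\Psi$ bounded and measurable, are dense in $C(\mathcal X^S)$. In particular, the law of $Y_S$ determines the law of $X_S$.*

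*Proof.* These functions are continuous by dominated convergence. Suppose $|S|=1$ and a signed measure $m$ annihilates them. Then $mK=0$ and $m(\mathcal X)=0$. So $m$ is a multiple of the difference of two probability measures with the same image, and $m=0$ by (N2). The Hahn–Banach theorem gives density. For general $S$, take linear combinations of products and use the Stone–Weierstrass theorem. ∎

### A.2 Proof of Theorem 1

Let $\alpha_i(y)=P(X_{B_i}\in\cdot\,|Y_{B_i}=y_{B_i})$, and define
$$\Delta_i(x,y)=\operatorname{dist}_{B_i}\big(\mu_{B_i}^x(\cdot|y),\alpha_i(y)\big)\in[0,1].$$
This depends only on $x_{\partial B_i}$ and $y_{B_i}$. Let $g_i(z)$ be the expectation of $\Delta_i(z,Y)$ when $X_{B_i}\sim p_{B_i}^z$. Then $\mathbb Eg_i(X_{\partial B_i})=\tau_P(B_i)$.

*Step 1: estimating the influence from the observations.* By (5), replacing $z$ by $z'$ moves both the law of $Y_{B_i}$ and the measure $\mu_{B_i}^z$ by at most $\kappa\ell^{\nu-1}\|z-z'\|_\infty$ in total variation. So $g_i$ is a $[0,1]$-valued $2\kappa\ell^{\nu-1}$-Lipschitz function on $\mathcal X^{\partial B_i}$.

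Such functions form a compact set that does not depend on the prior. Apply Lemma 8 to a finite $\varepsilon/2$-net of this set. We obtain $H=H(\ell,\varepsilon)$ and functions $\Psi_i$ with $|\Psi_i|\le H$ and
$$\big|\mathbb E[\Psi_i(Y_{\partial B_i})\,|\,X_{\partial B_i}=z]-g_i(z)\big|\le\varepsilon\quad\text{for all }z.\tag{8}$$
For Gaussian noise, construct $\Psi_i$ at level $\sigma_1$ and convolve it with a Gaussian of variance $\sigma_1^2-\sigma^2$. The same $H$ then works for every $\sigma\le\sigma_1$.

*Step 2: concentration at volume order.* Put
$$\Xi(x,y)=\frac1J\sum_i\big(\Delta_i(x,y)-\Psi_i(y_{\partial B_i})\big)\le1+H.$$
This is a function of $(x_Q,y_Q)$. Condition on the pixels of $X$ outside $\bigcup_iB_i$. The summands become independent, because the sets $B_i^+$ are disjoint. By (8), each has mean at most $\varepsilon$. Hoeffding's inequality gives
$$P\big(\Xi(X,Y)>2\varepsilon\big)\le\exp\Big(-\frac{2J\varepsilon^2}{(1+2H)^2}\Big).$$

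*Step 3: changing the outer boundary.* Write $\mu_Q^z(f)$ for the integral of $f(\cdot,Y)$ against $\mu_Q^z(\cdot|Y)$. By (5), $\mu_Q^z\le e^{\kappa L^{\nu-1}}\mu_Q^X$ for all $z$ simultaneously. Hence
$$\sup_z\mu_Q^z(\Xi)\le2\varepsilon+(1+H)\,e^{\kappa L^{\nu-1}}\mu_Q^X(\Xi>2\varepsilon).$$
The measure $\mu_Q^X$ is the conditional law of $X_Q$ given $(X_{\neg Q},Y)$. Taking expectations and using Step 2,
$$\mathbb E\sup_z\mu_Q^z(\Xi)\le2\varepsilon+(1+H)\exp\Big(\kappa L^{\nu-1}-\frac{2J\varepsilon^2}{(1+2H)^2}\Big).$$
Since $J$ has order $L^\nu$, the right side is at most $3\varepsilon$ for large $L$.

*Step 4: conclusion.* The marginal of $\mu_Q^z$ on $B_i$ is $\int\mu_{B_i}^x\,\mu_Q^z(dx)$. By convexity, $\operatorname{dist}_{B_i}(\mu_Q^z,\alpha_i)\le\mu_Q^z(\Delta_i)$. The triangle inequality and (6) now give
$$\Omega(Q,Y)\le e(\ell,L)+\frac2J\sum_i\Psi_i(Y_{\partial B_i})+2\sup_z\mu_Q^z(\Xi).$$
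By (8), $\mathbb E\Psi_i\le\tau_P(B_i)+\varepsilon$. Thus
$$\mathbb E\,\Omega(Q,Y)\le e(\ell,L)+\frac2J\sum_i\tau_P(B_i)+8\varepsilon.$$
Take $L$ large and rescale $\varepsilon$. ∎

### A.3 Proof of Proposition 2 in Setting I

We measure how much the boundary helps to predict one observation from the others:
$$\iota(B)=\frac1{|B|}\sum_{d\in B}I\big(X_{\neg B};Y_d\,\big|\,Y_{B\setminus d}\big).$$

**Lemma 9.** *For every $\varepsilon>0$ there is $H$ such that $\tau_P(B)\le\varepsilon+H\iota(B)$ for all cubes $B$ and all $P$ that are Gibbs in $B$.*

*Proof.* Fix a window $\Lambda$. For two priors $\pi,\pi'$ on $\mathcal X^\Lambda$ with observation densities $\rho,\rho'$, set
$$f=\mathbb E_\pi\mathsf W_1\big(\pi(\cdot|Y_\Lambda),\pi'(\cdot|Y_\Lambda)\big),\qquad
g=\sum_{d\in\Lambda}\mathbb E_\pi\mathrm{TV}\big(\rho(\cdot|Y_{\Lambda\setminus d}),\rho'(\cdot|Y_{\Lambda\setminus d})\big)^2.$$
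Both are weakly continuous in $(\pi,\pi')$, by dominated convergence with the envelope $\bar K$.

If $g=0$, then $\rho/\rho'$ is almost everywhere independent of each coordinate, so it is constant. Then $\pi=\pi'$ by Lemma 8, and $f=0$. Hence (7) applies.

Take $\pi$ to be the law of $X_\Lambda$ given $(X_{\neg B},Y_{B\setminus\Lambda})$, and $\pi'$ its law given $Y_{B\setminus\Lambda}$. Then $\mathbb Ef$ is the term of $\Lambda$ in $|B|\tau_P(B)$. By Pinsker's inequality,
$$\mathbb Eg\le\frac12\sum_{d\in\Lambda}I(X_{\neg B};Y_d|Y_{B\setminus d}).$$
Sum over windows, noting that each pixel lies in at most $w^\nu$ of them. ∎

It remains to prove that $\iota(B)\to0$ uniformly over squares $B$ of side $N^N$ as $N\to\infty$.

*Step 1: choosing a scale.* For $0\le j\le N$, partition $B$ into squares of side $N^j$, and let $A_j(d)$ be the one containing $d$. If $d\in A\subset B$, the chain rule gives
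$$I(X_{\neg B};Y_d|Y_{B\setminus d})\le I(X_{\neg A},Y_{B\setminus A};Y_d|Y_{A\setminus d})=I(X_{\neg A};Y_d|Y_{A\setminus d}).$$
So at every level, $\iota(B)$ is at most the average of $\iota(A)$ over the squares $A$ of that level.

Define
$$\pi_d^j=\operatorname{Law}\big(X_d\,|\,Y_{A_j(d)\setminus d}\big),\qquad
\hat\pi_d^j=\operatorname{Law}\big(X_d\,|\,Y_{\neg d},X_{\neg A_j(d)}\big).$$
Both depend on $Y$ only through $Y_{A_j(d)\setminus d}$. As $j$ increases, the first is a martingale and the second is a reverse martingale.

Use the Hilbert norm $\|\pi\|^2=\sum_{m\ge1}2^{-m}(\int x^md\pi)^2$. On probability measures it is at most $1$ and metrizes weak convergence. Martingale increments are orthogonal, so some $j\in\{1,\dots,N\}$ satisfies
$$\frac1{|B|}\sum_{d\in B}\mathbb E\big(\|\pi_d^j-\pi_d^{j-1}\|^2+\|\hat\pi_d^j-\hat\pi_d^{j-1}\|^2\big)\le\frac2N.\tag{9}$$
Fix this $j$ and a square $A$ of level $j$. Its side is $\ell=N^j$.

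*Step 2: perturbing the noise.* Let $m_0=\int\min_xK(y|x)\,dy\in(0,1]$ and $K_0(y)=m_0^{-1}\min_xK(y|x)$. Define
$$\Theta(\pi,x)=\int\big(K_0(y)-K(y|x)\big)\log\frac{\pi K(y)}{\bar K(y)}\,dy .$$
The logarithm has absolute value at most $c(y)$, and $|K_0-K|\le\bar K/m_0$. So $|\Theta|\le C_0:=m_0^{-1}\int c\bar K$. Apply (7) to the continuous function $m_0^{-1}\int\bar K\,|\log(\pi K/\pi'K)|$. For every $\delta>0$ this gives $H_\delta$ with
$$|\Theta(\pi,x)-\Theta(\pi',x)|\le\delta+H_\delta\|\pi-\pi'\|.\tag{10}$$

Let $\rho_A^x$ be the density of $Y_A$ given $X_{\neg A}=x_{\neg A}$, and let $\rho_A$ be its unconditional density. By (5),
$$\mathcal L(x,y)=\log\frac{\rho_A^x(y_A)}{\rho_A(y_A)}\quad\text{satisfies}\quad|\mathcal L|\le\kappa\ell.\tag{11}$$

For $u\in[0,1]$, let $P^u$ be the law under which $X\sim P$ and the observations in $A$ are drawn from $(1-u)K(\cdot|X_d)+uK_0$. We keep $\mathcal L$, $\pi_d^i$ and $\hat\pi_d^i$ as the *same functions* of $(x,y)$ as under the original noise. For $i\in\{j-1,j\}$, put
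$$G_i=\frac1{\ell^2}\sum_{d\in A}\big(\Theta(\hat\pi_d^i,X_d)-\Theta(\pi_d^i,X_d)\big).$$
As a function of $y_d$, $\mathcal L$ equals $\log\big(\hat\pi_d^jK(y_d)/\pi_d^jK(y_d)\big)$ plus a constant. Also $K_0-K(\cdot|X_d)$ integrates to zero. The product rule therefore gives
$$\frac d{du}\mathbb E^u\mathcal L=\ell^2\,\mathbb E^uG_j.\tag{12}$$

*Step 3: the derivative at zero.* The law of $X_d$ given $(Y_{A\setminus d},X_{\neg A})$ is $\hat\pi_d^j$. Hence
$$\mathbb E^0\int K(y|X_d)\log\frac{\hat\pi_d^jK(y)}{\pi_d^jK(y)}\,dy=I(X_{\neg A};Y_d|Y_{A\setminus d}).$$
Moreover $\mathbb E^0[\hat\pi_d^j|Y_{A\setminus d}]=\pi_d^j$. By Jensen's inequality, the same expression with $K_0(y)$ in place of $K(y|X_d)$ is nonpositive. Therefore
$$\mathbb E^0G_j\le-\iota(A).\tag{13}$$

*Step 4: stability of the derivative.* Fix $0<a\le N$ and let $0\le u\le a/\ell$. Given $X$, each perturbed observation has $\chi^2$-divergence at most $u^2/m_0$ from the original one. Since $A$ has $\ell^2$ pixels,
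$$\mathbb E^0\Big(\frac{dP^u}{dP^0}\Big)^2\le(1+u^2/m_0)^{\ell^2}\le e^{a^2/m_0}.$$
This bound and (11) are where we use $\nu=2$.

Let $\theta_A=\|G_j-G_{j-1}\|_{L^2(P^0)}$. By Cauchy–Schwarz, replacing $G_j$ by $G_{j-1}$ changes each of $\mathbb E^uG_j$ and $\mathbb E^0G_j$ by at most $e^{a^2/(2m_0)}\theta_A$.

Each summand of $G_{j-1}$ is bounded by $2C_0$. It depends only on $X$ and on the observations in one square of $\ell^2/N^2$ pixels. The KL divergence between the laws of those variables under $P^u$ and $P^0$ is at most $a^2/(m_0N^2)$. By Pinsker's inequality, their total variation distance is at most $a/(N\sqrt{m_0})$. Together with (13), this gives
$$\mathbb E^uG_j\le-\iota(A)+\frac{4C_0a}{N\sqrt{m_0}}+2e^{a^2/(2m_0)}\theta_A.$$

*Step 5: conclusion.* By (11) and (12), the average of $\mathbb E^uG_j$ over $u\in[0,a/\ell]$ is at least $-2\kappa/a$. By (9), (10) and the inequalities of Minkowski and Cauchy–Schwarz, the average of $\theta_A$ over the squares of level $j$ is at most $2\delta+2H_\delta/\sqrt N$. Hence
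$$\iota(B)\le\frac{2\kappa}a+\frac{4C_0a}{N\sqrt{m_0}}+4e^{a^2/(2m_0)}\Big(\delta+\frac{H_\delta}{\sqrt N}\Big).$$
Choose $a$ large, then $\delta$ small, then $N$ large. Lemma 9 completes the proof. ∎

### A.4 Proof of Proposition 2 in Setting II

Repeat the proof of Lemma 9, with $\sigma\in[\sigma_0,\sigma_1]$ as an additional compact parameter. Now let $g$ be the expected squared distance between the two posterior means on $\Lambda$. The posterior mean is $y+\sigma^2\nabla\log\rho(y)$, so $g=0$ again forces $\rho=\rho'$.

It follows that at each $\sigma$ the typical influence is at most $\varepsilon+H\ell^{-\nu}\gamma(\sigma^{-2})$, where
$$\gamma(t)=\mathbb E\big\|\mathbb E[X_B|Y_B,X_{\neg B}]-\mathbb E[X_B|Y_B]\big\|_2^2\quad\text{at noise variance }1/t.$$
This is the difference of the minimum mean squared errors without and with knowledge of $X_{\neg B}$.

We use the identity of Guo et al. (2005): for a bounded random vector observed in Gaussian noise of variance $1/t$, the mutual information between signal and observation is half the integral of the minimum mean squared error over $(0,t)$. Apply it with and without conditioning on $X_{\neg B}$, and use (5):
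$$\int_0^t\gamma=2I(X_B;Y_B)-2I(X_B;Y_B|X_{\neg B})=2I(X_{\neg B};Y_B)\le2\kappa\ell^{\nu-1}.$$
Thus $\int_{\sigma_0}^{\sigma_1}\gamma(\sigma^{-2})\,d\sigma\le\sigma_1^3\kappa\ell^{\nu-1}$. After averaging over $\sigma$, we get $\tau_P(B)\le\varepsilon+O(H/\ell)$. ∎

### A.5 Proof of Proposition 4

Take two distinct priors on $\mathcal X$ with the same image under $K$. Normalizing the positive and negative parts of their difference gives probability measures $\pi_\pm$ with disjoint supports and $\pi_+K=\pi_-K$.

Let $\lambda=(\pi_++\pi_-)/2$. Choose a smooth function $\chi$ equal to $\pm1$ on the support of $\pi_\pm$. On each edge $\{d,e\}$, put the factor $\exp(\beta_0\chi(x_d)\chi(x_e))$.

The likelihood of $y_d$ given the sign $\chi(x_d)$ does not depend on that sign. So for every $y$, the signs under $\mu_Q^z$ follow the zero-field Ising model with boundary condition $\chi(z)$.

For large $\beta_0$, the Peierls estimate shows that each sign equals $+1$ with probability at least $3/4$ under the plus boundary, and at most $1/4$ under the minus boundary. Thus $\Omega(Q,y)$ is at least half the smallest distance between points of $\mathcal X$. ∎

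## B Detailed Proofs for Section 4

### B.1 From Stein Discrepancies to Block Conditionals

For a cube $Q$, define
$$\delta_Q(q)=\mathsf W_1\Big(q_Q,\int\mu_Q^x\,q(dx)\Big).$$
The posterior marginal on $Q$ is also a mixture of the laws $\mu_Q^z$. By convexity,
$$\operatorname{dist}_Q(q,\mu)\le\delta_Q(q)+\Omega(Q,y).\tag{14}$$

Given $c_*$, call $Q$ *good* if $c_d\le c_*$ for all $d\in Q$. Let $\Pi_d$ be the Markov kernel that resamples $x_d$ from its posterior conditional density $\mu_d$. Let $\Pi_Q$ be the product of the $\Pi_d$ over $d\in Q$, in a fixed order. These kernels act on laws of $x_{Q^+}$.

For fixed $x_{\partial Q}$, the kernel $\Pi_Q$ has invariant law $\mu_Q^x$. If $Q$ is good, its transition density is at least $\zeta=e^{-|Q|(2\beta+c_*)}$. Put $q^*=q(dx_{\partial Q})\mu_Q^x(dx_Q)$. Doeblin's contraction gives
$$\mathrm{TV}(q_{Q^+},q^*)\le\mathrm{TV}(q_{Q^+},q_{Q^+}\Pi_Q)+(1-\zeta)\mathrm{TV}(q_{Q^+},q^*).$$
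Consequently
$$\delta_Q(q)\le\zeta^{-1}\sum_{d\in Q}\mathrm{TV}(q_{Q^+},q_{Q^+}\Pi_d).\tag{15}$$

**Lemma 10.** *Fix $n_0,c_*,\varepsilon>0$ and $r\ge n_0+R$. There is $H$ such that, for every good cube $Q$ of side at most $n_0$ and every $q$,*
$$\delta_Q(q)\le\varepsilon+H\sum_{d\in Q}\mathbb S_d^2(q).$$

*Proof.* Otherwise there is a sequence of instances with $\delta_Q>\varepsilon$ and $\sum_{d\in Q}\mathbb S_d^2\to0$. After translating and passing to a subsequence, we may assume the following.

* The sets $Q$, $Q^+$ and $S_d$, for $d\in Q$, are fixed.
* The marginals of $q$ on $\bigcup_{d\in Q}S_d$ converge weakly.
* The sum of the log-factors meeting $Q$ and the log-likelihoods in $Q$ converges in $C^1$, up to additive constants. This uses the Arzelà–Ascoli theorem.

Both $\delta_Q$ and $\mathbb S_d^2$ are continuous under this convergence. In the limit, $\delta_Q(q)\ge\varepsilon$ and $\phi_d\equiv0$ for all $d\in Q$.

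The identity $\phi_d(v)=0$ for $v\in(0,1)^{S_d}$ says that
$$\int\mathcal A_d\big(b(x_d)g(x)\big)\,q(dx)=0\tag{16}$$
for $g(x)=\exp\big(-\|x_{S_d}\|_2^2/(2h)+v\cdot x_{S_d}/h\big)$. By analyticity this holds for all $v$. Differentiating at $v=0$ gives (16) for every polynomial times $\exp(-\|x_{S_d}\|_2^2/(2h))$. By density, (16) holds for every $g\in C^1([0,1]^{S_d})$.

Note that $Q^+\subset S_d$. For $f\in C^1([0,1]^{Q^+})$, take
$$g(x)=\frac1{b(x_d)\,\mu_d(x_d|x_{\neg d})}\int_0^{x_d}(f-\Pi_df)(u,x_{\neg d})\,\mu_d(u|x_{\neg d})\,du .$$
The integrand is $C^1$, and the integral vanishes at $x_d=0$ and at $x_d=1$. The substitution $u=x_du'$ shows that $g$ is $C^1$ up to $x_d=0$, and the symmetric substitution handles $x_d=1$.

Since $\mathcal A_d(bg)=f-\Pi_df$, identity (16) gives $q_{Q^+}\Pi_d=q_{Q^+}$ for every $d\in Q$. The bound (15) remains valid for the limiting model, so $\delta_Q(q)=0$. This is a contradiction. ∎

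### B.2 Proof of Theorem 5

Let $\varepsilon<1$. By Theorem 3, choose $L$ with $\omega_L\le\varepsilon$ and $\nu(2R+w)/L\le\varepsilon$. Then choose
$$n_0=\lceil\nu(L+2R)/\varepsilon\rceil,\qquad c_*\ge\frac{n_0^\nu}{\varepsilon}\int c\bar K,\qquad r_0=n_0+R.$$
In Setting II, $\int c\bar K$ is bounded uniformly in $\sigma$.

If $n\ge n_0$, let $Q_1,\dots,Q_J$ be an $L$-packing of $V$, so that $e(L,n)\le2\varepsilon$. If $n<n_0$, let $J=1$ and $Q_1=V$, for which $\Omega=0$. In both cases $J\ge D/(2n_0)^\nu$.

Put $Z_i=\Omega(Q_i,y)$ if $Q_i$ is good, and $Z_i=1$ otherwise. Define
$$Z=3\varepsilon+\frac1J\sum_iZ_i .$$
By Markov's inequality, a cube fails to be good with probability at most $\varepsilon$, conditionally on any value of $X$. Hence $\mathbb EZ\le5\varepsilon$. By (6) and (14),
$$\operatorname{dist}_V(q,\mu)\le Z+\frac1J\sum_{Q_i\text{ good}}\big(\delta_{Q_i}(q)-\varepsilon\big)_+.\tag{17}$$
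By Lemma 10, the last term is at most $(2n_0)^\nu Hc_*\,\mathbb S^2(q,y)$.

For the KL bound, recall that under $\mu$ the cubes are independent given the remaining pixels. We apply in turn the chain rule, superadditivity of KL relative to a product measure, convexity, and Pinsker's inequality:
$$\mathrm{KL}(q\|\mu)\ge\sum_i\mathrm{KL}\Big(q_{Q_i}\Big\|\int\mu_{Q_i}^x\,q(dx)\Big)\ge2\sum_i\delta_{Q_i}(q)^2.$$
Since $(\delta-\varepsilon)_+\le\delta^2/\varepsilon$, this proves (1).

In Setting I, condition on the pixels of $X$ outside $\bigcup_iQ_i$. The variables $Z_i\in[0,1]$ become independent. Their conditional means are at most $2\varepsilon$, because Theorem 3 holds for every fixed boundary condition. Hoeffding's lemma gives
$$\mathbb E_\rho e^{\theta(Z-5\varepsilon)}\le e^{\theta^2/(8J)}\qquad(\theta>0).$$
The variational formula for KL, optimized over $\theta$, yields
$$\mathbb E_{\rho^*}Z\le5\varepsilon+\sqrt{\mathrm{KL}(\rho^*\|\rho)/(2J)}.$$
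Rescaling $\varepsilon$ finishes the proof. ∎

### B.3 Proof of Theorem 6

Fix $y$ and write $\bar c=D^{-1}\sum_dc_d$. Until the last step, expectations are over the initialization only. Following Banerjee et al. (2024), let $\mathcal E$ be the KL divergence of the joint law of all particles from $\mu^{\otimes M}$. Initially $\mathcal E\le(1+2\beta)MD\bar c$, since $\log\mu$ oscillates by at most $\sum_d(2\beta+c_d)$.

*One update.* Consider an update at node $d$, and put $\eta_d=\eta/c_d$ and $\Phi=\mathcal A_d'k_d$. The score $s_d$ and its first derivatives are bounded by $(1+\beta)c_d$. Hence
$$|\Phi(x,x')|\le Cc_d\,b(x_d),\qquad|\partial_d\Phi|+|\partial'_d\Phi|\le Cc_d.$$
With the other coordinates frozen, the update maps $u=(x_d^{(i)})_{i\le M}$ to $u+\eta_dv(u)$, where
$$v_i=\frac1M\sum_l\Phi(x^{(i)},x^{(l)}),\qquad
\frac{\partial v_i}{\partial u_j}=\frac{\mathbf 1_{i=j}}M\sum_l\partial_d\Phi(x^{(i)},x^{(l)})+\frac1M\partial_d'\Phi(x^{(i)},x^{(j)}).$$
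Thus $|\eta_dv_i|\le C\eta\,b(u_i)$ and $\|\eta_d\nabla v\|_{\rm op}\le C\eta$. Choose $\eta_0$ with $C\eta_0\le1/2$. The update is then an injective $C^1$ map of $(0,1)^M$ into itself, with positive Jacobian determinant.

By change of variables, $\mathcal E$ decreases by the expectation of
$$\log\det(I+\eta_d\nabla v)+\sum_i\big(\log\mu(x^{(i)}_{\rm new})-\log\mu(x^{(i)})\big).$$
An $M\times M$ matrix $A$ with $\|A\|_{\rm op}\le1/2$ satisfies $\log\det(I+A)\ge\operatorname{tr}A-M\|A\|_{\rm op}^2$. With Taylor's theorem, the last display is therefore at least
$$\eta_d\Big(\operatorname{tr}\nabla v+\sum_is_d(x^{(i)})v_i\Big)-CM\eta^2 .$$
If $\hat q$ is the current empirical distribution, then
$$\operatorname{tr}\nabla v+\sum_is_d(x^{(i)})v_i=M\,\mathbb S_d^2(\hat q)+\frac1M\sum_i\partial_d'\Phi(x^{(i)},x^{(i)}).$$
So this update decreases $\mathcal E$ by at least
$$\frac{\eta M}{c_d}\,\mathbb E\,\mathbb S_d^2(\hat q)-C\eta-CM\eta^2.$$

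*Summing over updates.* Let $\hat q_{t,d}$ be the empirical distribution just before node $d$ is updated in the sweep that starts from $\hat q_t$. Sum over the $TD$ updates and use $\mathcal E\ge0$:
$$\frac1{TD}\sum_{t,d}\frac{\mathbb E\,\mathbb S_d^2(\hat q_{t,d})}{c_d}\le C\Big(\frac{\bar c}{\eta T}+\frac1M+\eta\Big).$$
During one sweep each coordinate moves by at most $C\eta$. The function $\mathcal A_d\mathcal A_d'k_d$ involves a bounded number of coordinates and is $Cc_d^2$-Lipschitz in the supremum norm. Hence $|\mathbb S_d^2(\hat q_{t,d})-\mathbb S_d^2(\hat q_t)|\le Cc_d^2\eta$, and
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathbb S^2(\hat q_t,y)\le C\bar c\Big(\frac1M+\eta+\frac1{\eta T}\Big).$$

*Averaging over the data.* Apply (1) to $q=\hat q_t$ and integrate over $Y$. Since $\mathbb E\bar c\le\int c\bar K$, this proves (3).

Given the data, $\hat x$ is independent of $X$. Its excess mean squared error is therefore $D^{-1}\mathbb E\|\hat x-\mathbb E[X|Y]\|_2^2$. For two laws on $[0,1]$, the squared difference of their means is at most their $\mathsf W_1$ distance. Convexity and (3) with $w=1$ give (4). ∎

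### B.4 Proof of Corollary 7

Fix $y$. After one sweep, the density of the sampler is at most $\prod_de^{2\beta+c_d}$. The density of $\mu$ is at least the reciprocal of this product. So $\mathrm{KL}(q_1\|\mu)\le CD\bar c$.

Consider the sweep that starts from $q_t$, and let $q'$ be the law just before the update at node $e$. By the chain rule, which is the KL decomposition used by Zhuo et al. (2018), this update lowers $\mathrm{KL}(\cdot\|\mu)$ by exactly $a_{t,e}=\mathrm{KL}(q'\|q'\Pi_e)$. Thus $\sum_{t\ge1}\sum_ea_{t,e}\le CD\bar c$.

Let $Q$ be a good cube from Section B.2. Updates outside $Q^+$ do not change the marginal on $Q^+$. By Pinsker's inequality, throughout the sweep this marginal stays within total variation distance
$$\xi=\sum_{e\in Q^+}\sqrt{a_{t,e}}$$
of its initial value.

For $d\in Q$, compare $q_t$ with the law just before the update at $d$, and then with the law just after it. Since $\Pi_d$ contracts total variation,
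$$\mathrm{TV}\big((q_t)_{Q^+},(q_t)_{Q^+}\Pi_d\big)\le2\xi.$$
By (15), $\delta_Q(q_t)\le C\xi$. Hence
$$\big(\delta_Q(q_t)-\varepsilon\big)_+\le C\sum_{e\in Q^+}a_{t,e}.$$
The sets $Q_i^+$ are disjoint. Insert this bound into (17), average over $t=1,\dots,T$, and integrate over $Y$. Rescaling $\varepsilon$ gives the claim. ∎
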